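# Cloud-Edge Personalized Bilevel Learning without an Error Floor via Forward-Pass Probing

Claude

*Autonomous unpublished manuscript*

**Abstract**—In cloud-edge training of large language models (LLMs), the cloud distills a backbone, and edge clients personalize a small messenger without backpropagating through that backbone. Chen et al. model this as personalized bilevel optimization and bound the averaged joint gap of their algorithm CIDERS by a constant plus $O(T^{-1/2})$ after $T$ rounds. We prove that no method using only messenger gradients can remove the constant, and that loss values from the forward pass suffice to remove it. Under the Polyak–Łojasiewicz (PL) inequality with constant $\mu$ and second-order regularity, our method converges at rate $O(1/T)$ without averaging. With $n$ edge passes at noise level $\sigma$, its leading edge term is an absolute constant times $(1+R_F^2)\sigma^2/(\mu n)$. Here $R_F$ is the Frobenius norm, at the optimum, of the Jacobian of the distilled backbone with respect to the messenger. We prove a matching lower bound for every fixed distillation problem. If clients may backpropagate through the backbone, the optimal rate has the operator norm in place of $R_F$. Without second-order regularity, the optimal rate is $\Theta(T^{-1/2})$, again with no floor.

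*Index Terms*—cloud-edge learning, personalized bilevel optimization, zeroth-order feedback, minimax rate.

## I. Introduction

Language models are increasingly adapted on devices that hold private data but cannot train a whole model. A common response is to split the model into a large backbone maintained by the cloud and a small trainable head, called the messenger [1]–[3]. The two sides then have different tasks.

*Edge-side personalization:* each client adapts the messenger to its own data. The backbone is only run forward, so its activations need not be stored.

*Cloud-side distillation:* the cloud fits the backbone to a teacher on public data, given the current messenger.

Chen et al. [1] combine these tasks in a personalized bilevel optimization (PBO) problem. They measure progress by a joint gap $J_t$, the sum of the meta-objective gap and the squared backbone error. Their Theorem 1 gives for CIDERS
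$$\frac1T\sum_{t<T}J_t\le \frac{C_\eta}{\delta_\Phi}+O(T^{-1/2}),\tag{1}$$
where $C_\eta/\delta_\Phi$ is a positive constant that does not decrease with $T$.

This floor has a structural cause. Moving the messenger moves the distilled backbone, which in turn changes the private losses. Messenger gradients carry no information about this effect. Standard bilevel methods recover it from backbone gradients, which the split was designed to avoid. We determine what it costs to recover it from forward passes. Our contributions are as follows.

*An exact algorithm:* our method, PROBE, perturbs the backbone by random signs and uploads one scalar per perturbation. Its joint gap is $O(1/T)$, with linear speedup of the edge term in the number of active clients and in their local work. It needs no convexity of the meta-objective and no uniform bound on gradients or heterogeneity (Theorem 1).

*Matching lower bounds:* the edge term is optimal up to an absolute constant for each distillation problem separately. With messenger gradients alone, a floor is unavoidable (Theorem 2).

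*The rate under first-order assumptions:* Theorem 1 uses second-order regularity beyond that stated in [1]. Without it the floor can still be removed, and the best possible rate is $T^{-1/2}$ (Theorem 3).

**Table I.** Optimal joint gap after $n$ edge passes, for large $n$ and ample cloud computation.

| Edge feedback | Regularity | Joint gap |
|---|---|---|
| Messenger gradient, as in [1] | either | does not tend to $0$ |
| Messenger gradient and loss | first-order | $\Theta(n^{-1/2})$ |
| Messenger gradient and loss | second-order | $\Theta\big((1+R_F^2)\sigma^2/(\mu n)\big)$ |
| Full gradient and loss | second-order | $\Theta\big((1+R_{\rm op}^2)\sigma^2/(\mu n)\big)$ |

## II. Related Works

### A. Federated Learning and Personalization

The upper level of PBO is the one-step meta-learning objective of Per-FedAvg [4]. Hessian-free meta-gradients were analyzed in [5], and the $O(1/b)$ bias from an inner batch of size $b$ appears in [6]. CIDERS combines such gradients with control variates in the style of SCAFFOLD [7]. Its model split follows Offsite-Tuning [2] and FedBiOT [3].

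### B. Bilevel Optimization with Limited Feedback

Stochastic implicit differentiation is studied in [8], [9]. For strongly convex outer objectives, rates of order $1/T$, up to logarithms, are known in centralized [10], [11] and federated [12] settings. Nonconvex federated methods include [13], [14], and tight first-order bounds for stationarity appear in [15]. These bilevel methods all differentiate the upper loss in the lower variable.

Fully zeroth-order bilevel methods [16], [17] avoid that derivative at a cost polynomial in the dimension. Partially informed methods [18], [19] exploit a known part of the gradient. In their bilevel applications the upper loss is known and the lower level is opaque, which is the reverse of our situation.

For single-level problems, Duchi et al. [20] show that two-point feedback costs a factor of the dimension in the worst case. MeZO [21] replaces the dimension by an effective rank of the Hessian, and [22] mixes forward-only and gradient updates in split learning.

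### C. Discussion

We use several known devices. Sign perturbations are due to Spall [23], and regenerating them from seeds follows [21]. The adjoint iteration is of the type used in [9], [11]. The epoch structure comes from streaming SVRG [24] and its PL counterpart [25]. The proof of Theorem 2 uses Assouad's method, as in [20]. Theorem 3 uses Kiefer–Wolfowitz differences [26] and a localized bump in the spirit of [27].

To our knowledge, the minimax characterization in Table I is new. The leading edge term in Theorem 1 contains no dimension, no smoothness constant and no lower-level condition number. It depends on the distillation problem through one norm, and the lower bound shows that this is the right norm for every such problem.

## III. Problem Formulation

There are $N$ clients and one cloud. A model is $z=(v,w)\in\mathbb R^{d_v}\times\mathbb R^{d_w}$, with messenger $v$ and backbone $w$. We write $y^v,y^w$ for the blocks of a vector and put $\Pi y=(y^v,0)$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms.

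*Upper level.* Client $i$ has loss $\mathcal L_i(z)=\mathbb E\,\ell_i(z;\xi)$. For an inner step size $\eta\ge0$, set
$$\tilde z_i=z-\eta\Pi\nabla\mathcal L_i(z),\qquad F(z)=\frac1N\sum_i\mathcal L_i(\tilde z_i).$$

*Lower level.* The cloud has a distillation loss $g(v,w)$. Let $w^*(v)=\arg\min_wg(v,w)$ and $z^*(v)=(v,w^*(v))$.

*The PBO problem.* The goal is to minimize $\Phi(v)=F(z^*(v))$. If $(v^{(T)},w^{(T)})$ is the cloud's published model after $T$ rounds, the joint gap of [1] is
$$J_T=\mathbb E[\Phi(v^{(T)})-\Phi^*]+\mathbb E\|w^{(T)}-w^*(v^{(T)})\|^2 .$$
The proximal term of [1] does not enter $J_T$, and we omit it.

*Resources.* In each round, a uniformly random set of $S$ clients is active, independently of everything else. Each active client may run $K$ passes, and the cloud may make $E$ oracle calls. A pass evaluates one sample, fresh or reused, at one point. We compare three kinds of feedback from a pass:

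- **(M)** the messenger gradient $\nabla_v\ell_i(z;\xi)$, which is all that either variant of CIDERS uses;
- **(ML)** the messenger gradient and the loss $\ell_i(z;\xi)$;
- **(B)** both of these and the backbone gradient $\nabla_w\ell_i(z;\xi)$.

*Optimization challenges.* Let $W(v)=\partial w^*(v)/\partial v\in\mathbb R^{d_w\times d_v}$ be the distillation response. Then
$$\nabla\Phi(v)=\nabla_vF(z^*(v))+W(v)^\top\nabla_wF(z^*(v)).\tag{2}$$
Only the cloud can apply $W^\top$, while $\nabla_wF$ depends on private data. Under (ML), the natural estimate of $\nabla_wF$ has variance proportional to $d_w$. In addition, the look-ahead points $\tilde z_i$ must be estimated, which introduces bias.

## IV. Methodology

Clients estimate the messenger block of $\nabla F$ directly and measure its backbone block along random directions. The cloud applies $W^\top$, which removes the probing noise in directions where the backbone does not respond.

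### A. Client Update Procedure

A batch $\omega$ of size $b$ contains, for each client $i$ and each $k\le b$, three samples $\xi^1_{ik},\xi^2_{ik},\xi^3_{ik}$ and a probe $a_{ik}$ uniform on $\{\pm1\}^{d_w}$. All of these are independent, and the probes are shared with the cloud. Write $\partial_uf(z)=[f(z+hu)-f(z)]/h$. At a broadcast point $z$, client $i$ computes
$$\begin{aligned}
\hat z_i&=z-\frac\eta b\sum_k\Pi\nabla\ell_i(z;\xi^1_{ik}),\qquad p_{ik}=\nabla_v\ell_i(\hat z_i;\xi^2_{ik}),\\
x_{ik}&=p_{ik}-\eta\|p_{ik}\|\,\partial_{(p_{ik}/\|p_{ik}\|,0)}\nabla_v\ell_i(z;\xi^3_{ik}),\\
s_{ik}&=\partial_{(0,a_{ik})}\ell_i(\hat z_i;\xi^2_{ik})-\eta\big\langle p_{ik},\partial_{(0,a_{ik})}\nabla_v\ell_i(z;\xi^3_{ik})\big\rangle ,
\end{aligned}\tag{3}$$
with the convention $0/0=0$. This takes $6b$ passes of type (ML). The client uploads $\sum_kx_{ik}$ and the scalars $s_{ik}$.

Under (B), the vector $s_{ik}a_{ik}$ is replaced throughout by
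$$\nabla_w\ell_i(\hat z_i;\xi^2_{ik})-\eta\|p_{ik}\|\,\partial_{(p_{ik}/\|p_{ik}\|,0)}\nabla_w\ell_i(z;\xi^3_{ik}).$$

### B. Server Update Procedure

The problem constants used here are defined in Section V.

*Distillation.* $\mathrm{Distill}(v)$ runs $m$ steps of stochastic gradient descent on $g(v,\cdot)$ over the ball $\|w\|\le D_w$, with projection and step sizes $1/(\mu_gk)$.

*Hypergradient reconstruction.* The cloud forms $q=\frac1{Nb}\sum_{i,k}s_{ik}a_{ik}$. It draws fresh independent estimates $\hat A_k,\hat Q_k$, $k\le m$, of $A=\nabla^2_{ww}g(z)$ and $Q=\nabla^2_{wv}g(z)\in\mathbb R^{d_w\times d_v}$. Starting from $u_0=0$, it iterates
$$u_k=u_{k-1}-\gamma_k(\hat A_ku_{k-1}-q),\qquad \gamma_k=\frac{2}{\mu_g(k+k_0)},\qquad k_0=\frac{2L_g^2}{\mu_g^2}.$$
After $2m$ oracle calls it returns
$$\mathcal G(z;\omega)=\frac1{Nb}\sum_{i,k}x_{ik}-\frac1m\sum_{k}\hat Q_k^\top u_m.\tag{4}$$

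*Global aggregation.* Each epoch builds a consensus variate $c$ from a large batch and corrects it with smaller ones.

> **Algorithm 1: PROBE**
>
> Set $M=\lceil4\beta/\mu\rceil$ and publish $(v^{(0)},0)$. For $l=0,1,2,\dots$:
>
> 1. Set $\tau_l=2^l\tau_0$, $b=\lfloor\tau_lSK/(24N)\rfloor$, $m=\tau_lE$ and $h=1/(d_w\sqrt m)$.
> 2. Let $v_0$ be the published messenger, and set $z_0=(v_0,\mathrm{Distill}(v_0))$.
> 3. Compute $c=\mathcal G(z_0;\omega)$ on a fresh batch of size $Mb$.
> 4. For $t=0,\dots,M-1$, draw a fresh batch $\omega_t$ of size $b$ and set
> $$v_{t+1}=v_t-\tfrac1\beta\big[c+\mathcal G(z_t;\omega_t)-\mathcal G(z_0;\omega_t)\big],\qquad z_{t+1}=(v_{t+1},\mathrm{Distill}(v_{t+1})).$$
> 5. Publish $z_M$. If the epoch has failed, as defined below, publish $z_0$ instead.

*Scheduling.* Epoch $l$ is given $10M$ slots of $\tau_l$ rounds each. The cloud's work fills $5M+3$ slots. The clients receive $M$ slots for Step 3 and one slot for each $t$ in Step 4.

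The epoch fails if some client is active fewer than $\tau_lS/(2N)$ times in one of these $2M$ slots. Otherwise every client has at least $12b$ passes per slot, which is enough.

## V. Theoretical Analysis

### A. Convergence Analysis

The first three assumptions are stated in [1] or used in its proofs.

**Assumption 1 (Meta-objective).** $\Phi$ is $\beta$-smooth and attains its minimum $\Phi^*$. It satisfies $\|\nabla\Phi\|^2\ge2\mu(\Phi-\Phi^*)$ with $0<\mu\le\beta$, and $\Phi(v^{(0)})-\Phi^*\le\Delta$.

**Assumption 2 (Distillation).** Each $g(v,\cdot)$ is $\mu_g$-strongly convex and $L_g$-smooth, and $\|w^*(v)\|\le D_w$. A cloud call returns an unbiased estimate of $\nabla_wg$ with variance at most $\sigma_g^2$.

**Assumption 3 (Client losses).** Each $\mathcal L_i$ is $L$-smooth, and $\eta L\le1$. The messenger gradient $\nabla_v\ell_i$ is unbiased with variance at most $\sigma^2$.

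**Assumption 4 (Second-order regularity).**

(a) Each $\ell_i(\cdot;\xi)$ is $L$-smooth with an $H$-Lipschitz Hessian. The full gradient $\nabla\ell_i$ is unbiased with variance at most $\sigma^2$.

(b) The function $\Gamma(z)=\frac1N\sum_i\|\nabla\mathcal L_i(\tilde z_i)\|^2$ satisfies $\Gamma(z^*(v))\le\sigma^2$ at every minimizer $v$ of $\Phi$.

(c) The loss $g$ is $C^2$. The block $A$ is $H_g$-Lipschitz in operator norm, and $Q$ is $H_g$-Lipschitz in Frobenius norm. A cloud call can multiply a vector by $\hat A$ or $\hat Q^\top$. These estimates are unbiased, $\hat A$ is symmetric, $\|\hat A\|\le L_g$ and $\|\hat Q\|_F\le L_g$.

For nonnegative losses, (b) holds as soon as $\sigma^2\ge2L\Phi^*$. The Frobenius bounds in (c) follow from operator-norm bounds after enlarging $L_g$ and $H_g$, which does not affect the leading edge term below. Define
$$R_F=\sup_{v\in\arg\min\Phi}\|W(v)\|_F,\qquad R_{\rm op}=\sup_{v\in\arg\min\Phi}\|W(v)\|.$$
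Let $R=R_F$ under (ML) and $R=R_{\rm op}$ under (B).

Below, $c_1,c_2>0$ are absolute constants. The symbols $C_0$ and $C$ denote constants depending only on the parameters in the assumptions, and $C$ may change between occurrences. They do not otherwise depend on $d_v,d_w$, and they do not depend on $N,S,K,E,T$.

**Theorem 1 (Convergence of PROBE).** *Under Assumptions 1–4 and feedback (ML) or (B), there is $C_0$ such that Algorithm 1 with $\tau_0=\lceil C_0(N/S)\log(2N)\rceil$ satisfies, for every $T\ge1$,*
$$J_T\le c_1\frac{(1+R^2)\,\sigma^2}{\mu\,SKT}+\frac{C}{ET}+\frac{CN^2\log^2(2N)}{S^2T^2}.\tag{5}$$

Compared with (1), the floor is gone, the exponent is doubled, and the guarantee concerns the current model. All proofs are in the Appendix.

### B. Geometry of the Response and Lower Bounds

The next theorem covers all adaptive randomized methods, including those that reuse samples.

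**Theorem 2 (Optimality).** *Fix $\mu,\sigma,\Delta>0$, $\beta\ge9\mu$, $L\ge16\mu$ and $\eta\le1/L$. Fix any $g$ satisfying Assumptions 2 and 4(c) and any $v^{(0)}$, and put $W_0=W(v^{(0)})$. The following hold for every method, even one that knows $g$. All instances satisfy Assumptions 1–4.*

*(i) Under (M), there are $\theta_0>0$ and two noiseless instances, independent of the method and of $T$, over which the mean of $J_T$ is at least $\theta_0^2\|W_0\|^2/(36\mu)$.*

*(ii) Under (ML) or (B), for all sufficiently large $n=SKT$, some instance has*
$$J_T\ge c_2\frac{(1+R^2)\,\sigma^2}{\mu n}.$$
*Its parameter $R$ tends to $\|W_0\|_F$ under (ML) and to $\|W_0\|$ under (B) as $n\to\infty$.*

*If instead $g$ is unknown, then for large $ET$ some instance has $J_T\ge\sigma_g^2/(16\mu_g^2ET)$.*

Part (i) applies to CIDERS with any tuning, so removing the floor requires a change of algorithm. By Theorem 1 and part (ii), forgoing backbone gradients multiplies the optimal edge work by a factor of order $(1+R_F^2)/(1+R_{\rm op}^2)$.

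Every matrix $B$ occurs as a response: take $g(v,w)=\frac12\|w-B\tanh v\|^2$ with $\tanh$ applied coordinatewise, so that $W(0)=B$. For $B=I$ the factor is of the order of the dimension. For $B=\mathrm{diag}(1,\frac12,\frac13,\dots)$ it is bounded in every dimension.

### C. The Case without Second-Order Regularity

**Theorem 3.** *Consider instances that satisfy Assumptions 1–3, have $\mathcal L_i\ge0$, and have loss values of variance at most $\sigma^2$.*

*(i) A method with feedback (ML) attains $J_T=O(T^{-1/2})$. The implied constant may also depend on $d_v$, $N$ and an upper bound on $\Phi^*$.*

*(ii) Let $N\ge2$, $\eta,\sigma,\Delta>0$, $L=1/\eta$, $\beta=L/4$ and $\mu=L/16$. Every method, even with feedback (B), has worst-case joint gap $\Omega((SKT)^{-1/2})$ as $T\to\infty$.*

Thus Assumption 4 is not needed to remove the floor, but it cannot be dropped from Theorem 1.

## VI. Conclusion

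Loss values remove the error floor of cloud-edge personalized bilevel learning while keeping the backbone forward-only at the edge. Under second-order regularity, the optimal edge cost is governed by the Frobenius norm of the distillation response. The matching lower bound is asymptotic in the edge budget, and we have not optimized the constants in the last two terms of (5). The results are theoretical, and PROBE has not been tested on LLMs.

## Appendix: Detailed Derivations

### A. Proof of Convergence

#### 1) Definitions

All broadcast points satisfy $\|w\|\le D_w$. For such a point put
$$\delta(v)=\Phi(v)-\Phi^*,\qquad e(z)=\|w-w^*(v)\|\le2D_w,\qquad J(z)=\delta(v)+e(z)^2.$$
Define
$$P(v)y=y^v+W(v)^\top y^w,\qquad P_a(v)y=y^v+W(v)^\top aa^\top y^w,\qquad \kappa(v)=1+3\|W(v)\|_F^2.$$
Under (B), replace $aa^\top$ by the identity and use the operator norm in $\kappa$. For a batch $\omega$, let
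$$y_{ik}=\big(I-\eta\nabla^2\ell_i(z;\xi^3_{ik})\Pi\big)\nabla\ell_i(\hat z_i;\xi^2_{ik}).$$
This is the sample version of a summand of $\nabla F(z)=\frac1N\sum_i(I-\eta\nabla^2\mathcal L_i(z)\Pi)\nabla\mathcal L_i(\tilde z_i)$. Define the sampling error $\mathcal E$ and the implementation error $\mathcal R$ by
$$\mathcal E(z;\omega)=\frac1{Nb}\sum_{i,k}P_{a_{ik}}(v)y_{ik}-P(v)\nabla F(z),\qquad \mathcal G=\nabla\Phi(v)+\mathcal E+\mathcal R.$$

Since $\eta L\le1$, the matrices $I-\eta\nabla^2\ell_i\Pi$ and $I-\eta\nabla^2\mathcal L_i\Pi$ have norm at most $2$. Hence $z\mapsto\hat z_i$ and $z\mapsto\tilde z_i$ are $2$-Lipschitz. The vector $\epsilon_i=\hat z_i-\tilde z_i$ is centered, with $\mathbb E\|\epsilon_i\|^2\le\eta^2\sigma^2/b$.

We quote two published facts.

- **Quadratic growth** [28, Theorem 2 and its proof]. Assumption 1 implies $\mathrm{dist}(v,\arg\min\Phi)^2\le2\delta(v)/\mu$.
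- **Projected stochastic gradient descent** [29, Lemma 1]. For a $\mu_g$-strongly convex function on a closed convex set, with unbiased gradients of second moment at most $G^2$ and steps $1/(\mu_gk)$, the $k$th iterate has mean squared distance at most $4G^2/(\mu_g^2k)$ from the minimizer.

#### 2) Basic Lemmas

**Lemma 1 (Growth).** *We have $\|W(v)\|_F\le C$ and $\|W(v')-W(v)\|_F\le C\min\{1,\|v'-v\|\}$. Moreover,*
$$\kappa(v)\le6(1+R^2)+C\delta(v),\qquad \Gamma(z)\le2\sigma^2+CJ(z),$$
$$\frac1N\sum_i\mathbb E\|\nabla\ell_i(\hat z_i;\xi^2_{ik})\|^2\le7\sigma^2+CJ(z).\tag{6}$$

*Proof.* The map $z\mapsto-A(z)^{-1}Q(z)$ is bounded by $L_g/\mu_g$ in Frobenius norm. It is Lipschitz in that norm with constant $H_g/\mu_g+L_gH_g/\mu_g^2$. By the implicit function theorem it equals $W(v)$ at $z^*(v)$. So $z^*$ is $C$-Lipschitz, and the claims on $W$ follow.

Let $v_*$ be a minimizer nearest to $v$. Quadratic growth gives $\|v-v_*\|^2\le C\delta(v)$ and $\|z-z^*(v_*)\|^2\le CJ(z)$. Comparing $W(v)$ with $W(v_*)$ bounds $\kappa$. The map $z\mapsto\nabla\mathcal L_i(\tilde z_i)$ is $2L$-Lipschitz, so Assumption 4(b) bounds $\Gamma$. Finally,
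$$\mathbb E\|\nabla\ell_i(\hat z_i;\xi^2_{ik})\|^2\le\sigma^2+2\|\nabla\mathcal L_i(\tilde z_i)\|^2+2L^2\mathbb E\|\epsilon_i\|^2\le3\sigma^2+2\|\nabla\mathcal L_i(\tilde z_i)\|^2,$$
which gives (6). ∎

**Lemma 2 (Probing).** *For a fixed matrix $U$, a fixed vector $f$ and a uniform sign vector $a$,*
$$\mathbb E\|U^\top aa^\top f\|^2\le3\|U\|_F^2\|f\|^2.$$
*Also, $\mathbb EP_a(v)=P(v)$, $\mathbb E\|P_a(v)y\|^2\le\kappa(v)\|y\|^2$ and $\|P(v)\|^2\le\kappa(v)$.*

*Proof.* Expanding the fourth power gives $\mathbb E\langle a,u\rangle^4\le3\|u\|^4$. By Cauchy–Schwarz, $\mathbb E\langle a,u\rangle^2\langle a,f\rangle^2\le3\|u\|^2\|f\|^2$. Sum over the columns $u$ of $U$.

Next, $\mathbb Eaa^\top=I$, and Minkowski's inequality gives
$$\mathbb E\|P_ay\|^2\le\big(\|y^v\|+\sqrt3\|W\|_F\|y^w\|\big)^2\le\kappa\|y\|^2.$$
The identity $\|P\|^2=1+\|W\|^2$ gives the last claim and also covers (B). ∎

**Lemma 3 (Cloud subroutines).** *(a) For $z=(v,\mathrm{Distill}(v))$, we have $\mathbb E[e(z)^2\mid v]\le C/m$.*

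*(b) The second term of (4), including its sign, equals $\hat W^\top q$ for a random matrix $\hat W$. Given $z$, this matrix is independent of $\omega$, and*
$$\mathbb E\|\hat W-W(v)\|_F^2\le C\big(1/m+e(z)^2\big).$$

*Proof.* Part (a) is the quoted bound with $G^2=4L_g^2D_w^2+\sigma_g^2$.

For (b), let $B_k=I-\gamma_k\hat A_k$. Then $u_k=X_kq$, where $X_0=0$ and
$$X_k-A^{-1}=B_k(X_{k-1}-A^{-1})+\gamma_k(A-\hat A_k)A^{-1}.$$
Fix a vector $f$ and put $f_k=B_{k+1}\cdots B_mf$. Unrolling and transposing gives
$$(X_m^\top-A^{-1})f=A^{-1}\Big[-f_0+\sum_{k=1}^m\gamma_k(A-\hat A_k)f_k\Big].$$
Since $\gamma_k\le\mu_g/L_g^2$, we have $\mathbb E\|B_ku\|^2\le(1-\gamma_k\mu_g)\|u\|^2$ for fixed $u$. Therefore
$$\mathbb E\|f_k\|^2\le\prod_{j=k+1}^m\Big(1-\frac2{j+k_0}\Big)\|f\|^2\le\frac{(k+k_0)^2}{(m+k_0)^2}\|f\|^2.$$
The $k$th summand is centered given $\hat A_{k+1},\dots,\hat A_m$, so the summands are orthogonal in mean square. Each has second moment at most $C\|f\|^2/m^2$, as does $f_0$. Thus $\mathbb E\|(X_m^\top-A^{-1})f\|^2\le C\|f\|^2/m$.

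Let $\bar Q=\frac1m\sum_k\hat Q_k$. Then $\hat W=-X_m^\top\bar Q$, and
$$\hat W+A^{-1}Q=-(X_m^\top-A^{-1})\bar Q-A^{-1}(\bar Q-Q).$$
Apply the preceding estimate to each column of $\bar Q$, which is independent of $X_m$. Also, $\mathbb E\|\bar Q-Q\|_F^2\le L_g^2/m$. Finally, $\|A^{-1}Q+W(v)\|_F\le Ce(z)$ by the proof of Lemma 1. ∎

**Lemma 4 (Inexact descent).** *Let $v_0$ be fixed and $v_{t+1}=v_t-(\nabla\Phi(v_t)+\iota_t)/\beta$, where $\mathbb E\|\iota_t\|^2\le V$ for $t<M$. Put $\delta_t=\mathbb E\delta(v_t)$. Then, for $t\le M$,*
$$\delta_t\le\delta_0+\frac V{2\mu},\qquad \mathbb E\|v_t-v_0\|^2\le C(\delta_0+V),\qquad \delta_M\le\frac{\delta_0}{32}+\frac V{2\mu}.$$

*Proof.* Smoothness gives $\Phi(v_{t+1})\le\Phi(v_t)-(\|\nabla\Phi(v_t)\|^2-\|\iota_t\|^2)/(2\beta)$. By the PL inequality, $\delta_{t+1}\le(1-\mu/\beta)\delta_t+V/(2\beta)$. This yields the first and third claims, because $(1-\mu/\beta)^M\le\exp(-4)<1/32$. For the second, sum at most $M$ increments and use $\|\nabla\Phi\|^2\le2\beta\delta$. ∎

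#### 3) Key Lemmas

**Lemma 5 (Sampling error).** *For fixed $z,z'$ and a batch $\omega$ of size $b$,*
$$\mathbb E\|\mathcal E(z;\omega)\|^2\le\frac{192(1+R^2)\sigma^2}{Nb}+\frac{CJ(z)}b+\frac C{b^2},\tag{7}$$
$$\mathbb E\|\mathcal E(z';\omega)-\mathcal E(z;\omega)\|^2\le\frac Cb\big(\|z'-z\|^2+J(z)\big).\tag{8}$$

*Proof.* Let $\zeta_{ik}$ be $P_{a_{ik}}(v)y_{ik}$ minus its conditional mean given all samples $\xi^1$. Then
$$\mathcal E=\frac1{Nb}\sum_{i,k}\zeta_{ik}+\frac1N\sum_iP(v)r_i,\tag{9}$$
where
$$r_i=(I-\eta\nabla^2\mathcal L_i(z)\Pi)\big[\nabla\mathcal L_i(\tilde z_i+\epsilon_i)-\nabla\mathcal L_i(\tilde z_i)\big].$$
Given the samples $\xi^1$, the $\zeta_{ik}$ are independent and centered and the $r_i$ are fixed. So the two terms of (9) are orthogonal.

The probe $a_{ik}$ is independent of $y_{ik}$, and $\|y_{ik}\|\le2\|\nabla\ell_i(\hat z_i;\xi^2_{ik})\|$. By Lemma 2 and (6), the first term has second moment at most $\kappa(v)(28\sigma^2+CJ(z))/(Nb)$.

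The $r_i$ are independent, and $\|r_i\|\le2L\|\epsilon_i\|$ gives $\mathbb E\|r_i\|^2\le4\sigma^2/b$. Since $\epsilon_i$ is centered, Taylor's formula gives $\|\mathbb Er_i\|\le H\,\mathbb E\|\epsilon_i\|^2\le C/b$. The second term therefore has second moment at most $4\kappa(v)\sigma^2/(Nb)+C/b^2$. Add the two bounds and use $\kappa(v)\le\min\{C,\,6(1+R^2)+C\delta(v)\}$ to obtain (7).

For (8), mark quantities at $z'$ with primes and put $D=\|z'-z\|$. We have
$$\|y'_{ik}-y_{ik}\|\le4LD+\min\{2,\eta HD\}\,\|\nabla\ell_i(\hat z_i;\xi^2_{ik})\|,$$
$$P_a(v')y'-P_a(v)y=P_a(v')(y'-y)+(W(v')-W(v))^\top aa^\top y^w.$$
By Lemmas 1 and 2, the second moment of the last expression, averaged over clients, is at most
$$CD^2+C\min\{1,D^2\}(1+J(z))\le C(D^2+J(z)).$$
The differences $\zeta'_{ik}-\zeta_{ik}$ are conditionally independent and centered. Their average thus has second moment at most $C(D^2+J(z))/(Nb)$.

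Next, $\epsilon_i'-\epsilon_i$ is obtained by centering an average of $b$ independent vectors of norm at most $D$. So $\mathbb E\|\epsilon'_i-\epsilon_i\|^2\le D^2/b$. For fixed $\epsilon$, the map $x\mapsto\nabla\mathcal L_i(x+\epsilon)-\nabla\mathcal L_i(x)$ is $H\|\epsilon\|$-Lipschitz. Hence
$$\|r_i'-r_i\|\le2L\|\epsilon_i'-\epsilon_i\|+5HD\|\epsilon_i\|.$$
Since $\|P(v')r_i'-P(v)r_i\|\le C\|r'_i-r_i\|+CD\|r_i\|$, the change in the second term of (9) has second moment at most $CD^2/b$. This proves (8). ∎

**Lemma 6 (Implementation error).** *For fixed $z$,*
$$\mathbb E\|\mathcal R\|^2\le C(1+\delta(v))\big(1/m+e(z)^2\big).$$

*Proof.* By (2) and Lemma 3(b), $\mathcal R$ is the sum of $P(v)[\nabla F(z)-\nabla F(z^*(v))]$ and the average over $i,k$ of
$$(x_{ik}-y_{ik}^v)+\hat W^\top a_{ik}\big(s_{ik}-\langle a_{ik},y^w_{ik}\rangle\big)+(\hat W-W(v))^\top a_{ik}a_{ik}^\top y_{ik}^w.\tag{10}$$
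We use Jensen's inequality for the average, and $J(z)\le C(1+\delta(v))$ throughout.

The formula for $\nabla F$ gives $\|\nabla F(z)-\nabla F(z^*(v))\|\le(4L+\eta H\sqrt{\Gamma(z)})\,e(z)$. By Lemma 1, this part contributes at most $C(1+\delta(v))e(z)^2$.

Taylor's formula in (3), with $\|a_{ik}\|^2=d_w$, gives
$$\|x_{ik}-y^v_{ik}\|\le\tfrac12\eta Hh\|p_{ik}\|,\qquad|s_{ik}-\langle a_{ik},y^w_{ik}\rangle|\le\tfrac12hd_w(L+\eta H\|p_{ik}\|).$$
The variables $p_{ik}$, $a_{ik}$ and $\hat W$ are independent, and $\mathbb E\|\hat W^\top a_{ik}\|^2=\mathbb E\|\hat W\|_F^2\le C$. Since $hd_w=m^{-1/2}$, (6) shows that the first two terms of (10) contribute at most $C(1+\delta(v))/m$. Under (B), the middle term is $\hat W^\top$ applied to a vector of norm at most $\frac12\eta Hh\|p_{ik}\|$, and the same bound holds.

By Lemma 2 and (6), the third term contributes at most $C(1+\delta(v))\,\mathbb E\|\hat W-W(v)\|_F^2$. Lemma 3(b) completes the proof. ∎

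**Lemma 7 (Progress in one epoch).** *There is a constant $b_\star\ge1$, depending only on the parameters in the assumptions, such that for $b,m\ge b_\star$ and fixed $v_0$, Steps 2–4 give*
$$\mathbb E\delta(v_M)\le\frac{\delta(v_0)}{16}+\frac{384(1+R^2)\sigma^2}{\mu NMb}+\frac C{b^2}+\frac Cm.$$

*Proof.* The error in the $t$th direction is
$$\iota_t=\mathcal E(z_0;\omega)+\big[\mathcal E(z_t;\omega_t)-\mathcal E(z_0;\omega_t)\big]+\mathcal R(z_0;\omega)+\mathcal R(z_t;\omega_t)-\mathcal R(z_0;\omega_t).$$
Each batch is independent of the points at which it is used, so Lemmas 5 and 6 apply conditionally. By induction on $t$, they show that $V=\max_{t<M}\mathbb E\|\iota_t\|^2$ is finite.

We have $\|z_t-z_0\|\le C\|v_t-v_0\|+e(z_t)+e(z_0)$. Lemmas 3(a) and 4 then give
$$\mathbb E\|z_t-z_0\|^2+\mathbb EJ(z_0)\le C(\delta_0+V+1/m).$$
Together with Lemma 6, they also bound the second moment of each implementation error by $C(1+\delta_0+V)/m$.

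Separate the first term of $\iota_t$ using $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$. Apply (7) to it with batch size $Mb$, and apply (8) to the bracket. This gives
$$V\le\frac{384(1+R^2)\sigma^2}{NMb}+\frac C{b^2}+\frac Cm+C\Big(\frac1b+\frac1m\Big)(\delta_0+V).$$
Choose $b_\star$ so that the coefficient of $\delta_0+V$ is at most $\min\{1/2,\mu/32\}$. Then
$$V\le\frac{768(1+R^2)\sigma^2}{NMb}+\frac C{b^2}+\frac Cm+\frac{\mu\delta_0}{16}.$$
Substitute this into the last bound of Lemma 4. ∎

#### 4) Proof of Theorem 1

Choose $C_0$ so that $\tau_0\ge(N/S)\max\{24b_\star,\,8\log(32MN)\}$. In epoch $l$ we then have $b,m\ge b_\star$ and $b\ge\tau_lSK/(48N)$.

By the Chernoff and union bounds, the epoch fails with probability at most $2MN\exp(-\tau_lS/(8N))\le1/16$. Failure is independent of $v_0$ and of all samples, and it leaves the messenger unchanged.

Let $\Delta_l$ be the expected meta-objective gap at the start of epoch $l$. Lemma 7 gives $\Delta_{l+1}\le\Delta_l/8+U_l$, where
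$$U_l=\frac{384\cdot48\,(1+R^2)\sigma^2}{\mu SKM\tau_l}+\frac C{E\tau_l}+\frac{C\tau_0^2}{\tau_l^2}.$$
Since $U_j\le4^{l-j}U_l$ for $j\le l$,
$$\Delta_{l+1}\le8^{-(l+1)}\Delta+2U_l\le\Delta\tau_0^2/\tau_l^2+2U_l.$$
The backbone published by epoch $l$ has mean squared error at most $C/(E\tau_l)$, by Lemma 3(a).

If $l$ is the last epoch finished by round $T$, then $T<10M(\tau_0+\dots+\tau_{l+1})\le40M\tau_l$. Substituting $\tau_l>T/(40M)$ proves (5). The factor $M$ cancels in the first term, so $c_1$ is absolute.

If no epoch has finished, then $T<10M\tau_0$ and $J_T\le\Delta+D_w^2$. The last term of (5) covers this case. ∎

### B. Proof of the Lower Bounds

**Lemma 8 (Adaptive linear measurements).** *Let $\phi_1,\phi_2,\dots$ be independent $\mathcal N(\vartheta,I_k)$ vectors. A learner adaptively makes $n$ scalar measurements $\langle x,\phi_i\rangle$, possibly revisiting indices, and outputs $\hat u$. For each fixed matrix $\mathcal M$, there is $\vartheta$ with $\|\vartheta\|=O(n^{-1/2})$ such that*
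$$\mathbb E\|\hat u-\mathcal M\vartheta\|^2\ge\frac{\|\mathcal M\|_*^2}{16n}.$$
*The implied constant depends only on $\mathcal M$.*

*Proof.* Orthogonalize each query against the earlier queries to the same sample, normalize it, and discard it if it is zero. This loses no information. Orthogonal components of a standard Gaussian vector are independent. Hence, given the past, the answer to the $t$th query $x_t$ has law $\mathcal N(\langle x_t,\vartheta\rangle,1)$.

Write the singular value decomposition as $\mathcal M=\sum_j\lambda_jf_ju_j^\top$ with $\lambda_j>0$. Put $\pi_j=\lambda_j/\|\mathcal M\|_*$ and $\alpha_j^2=1/(4n\pi_j)$. Draw $\vartheta=\sum_j\pm\alpha_ju_j$ with independent uniform signs. Let $n_j=\mathbb E\sum_t\langle x_t,u_j\rangle^2$, so that $\sum_jn_j\le n$.

By the chain rule, the Kullback–Leibler divergence between the transcript laws before and after flipping sign $j$ has mean $2\alpha_j^2n_j$. By Pinsker's and Jensen's inequalities, any guess of that sign is wrong with probability at least $\frac12(1-\alpha_j\sqrt{n_j})$.

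If the sign of $\langle\hat u,f_j\rangle$ is wrong, the squared error along $f_j$ is at least $\lambda_j^2\alpha_j^2=\|\mathcal M\|_*^2\pi_j/(4n)$. The mean error is therefore at least
$$\frac{\|\mathcal M\|_*^2}{8n}\Big(1-\frac12\sum_j\sqrt{\pi_jn_j/n}\Big)\ge\frac{\|\mathcal M\|_*^2}{16n},$$
by Cauchy–Schwarz. Some choice of signs attains at least this mean. ∎

*Proof of Theorem 2.* Translate so that $v^{(0)}=0$. Give every client the loss
$$\ell(z;\xi)=4\mu\|v\|^2+\langle\xi,z\rangle,\qquad\mathbb E\xi=\theta,\qquad\mathbb E\|\xi-\theta\|^2\le\sigma^2.$$
Let $\chi=(1-8\eta\mu)^2\in[1/4,1]$. Completing the square in $v$ gives
$$\nabla\Phi_\theta(v)=8\chi\mu v+\chi\theta^v+W(v)^\top\theta^w.\tag{11}$$
Let $L_W$ be the Lipschitz constant of $W$. If $L_W\|\theta\|\le\mu$, then $\Phi_\theta$ is $\mu$-strongly convex and $9\mu$-smooth. Its minimizer is
$$v_\theta=-\frac{\chi\theta^v+W_0^\top\theta^w}{8\chi\mu}+O(\|\theta\|^2).\tag{12}$$
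Both the initial gap and $\Gamma(z^*(v_\theta))$ are $O(\|\theta\|^2)$. So there is $\theta_0>0$, with $L_W\theta_0\le\mu$, such that Assumptions 1–4 hold whenever $\|\theta\|\le\theta_0$. Let $u$ be a unit vector with $\|W_0^\top u\|=\|W_0\|$.

*(i)* Take $\xi=\theta=(0,\pm\theta_0u)$. The two instances have identical messenger gradients, so the output has the same law on both. For every $v$, (11) gives
$$\begin{aligned}
\tfrac12\sum_\pm\|\nabla\Phi_\pm(v)\|^2&=\|8\chi\mu v\|^2+\theta_0^2\|W(v)^\top u\|^2\\
&\ge\tfrac12\big(\mu\|v\|+\theta_0\|W(v)^\top u\|\big)^2\ge\tfrac12\theta_0^2\|W_0\|^2.
\end{aligned}$$
Now use $\Phi_\pm-\Phi_\pm^*\ge\|\nabla\Phi_\pm\|^2/(18\mu)$.

The linear term may be smoothly flattened where $|\langle u,w\rangle|>D_w$, and a constant may be added. So the floor also occurs for the nonnegative losses of Theorem 3.

*(ii)* Take $\xi=\sigma U\phi$, where $\phi\sim\mathcal N(\vartheta,I_k)$ and $\|U\|_F=1$. Put $\mathcal M=\chi U^v+W_0^\top U^w$. We use three choices, omitting the third if $W_0=0$.

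| $k$ | $(U^v,U^w)$ | $\Vert\mathcal M\Vert_*$ |
|---|---|---|
| $1$ | (a unit vector, $0$) | $\chi\ge1/4$ |
| $1$ | $(0,u)$ | $\Vert W_0\Vert$ |
| $d_v$ | $(0,W_0/\Vert W_0\Vert_F)$ | $\Vert W_0\Vert_F$ |

In the first two cases $\phi$ is a scalar, so a pass of any type can be simulated from one measurement. In the third, the messenger gradient does not depend on $\phi$, and the loss depends on it only through $\langle U^\top z,\phi\rangle$. So a pass of type (ML) is one measurement.

Apply Lemma 8 to $\hat u=-8\chi\mu v^{(T)}/\sigma$. For large $n$, the resulting $\theta=\sigma U\vartheta$ has norm at most $\theta_0$. By (12),
$$\big(\mathbb E\|v^{(T)}-v_\theta\|^2\big)^{1/2}\ge\frac{\sigma\|\mathcal M\|_*}{32\mu\sqrt n}-O(1/n).$$
Take the choice with the largest $\|\mathcal M\|_*$, among all three under (ML) and among the first two under (B). Strong convexity gives
$$J_T\ge(1-o(1))\frac{\sigma^2\|\mathcal M\|_*^2}{2048\,\mu n}.$$
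Since $v_\theta\to0$, the parameter $R$ tends to the stated norm of $W_0$. The claim follows from $\max\{1/16,x\}\ge(1+x)/17$.

For the last assertion, take $\xi=0$ and $g(v,w)=\frac{\mu_g}2w^2-\sigma_g\vartheta w$ with scalar $w$. Use the gradient estimate $\mu_gw-\sigma_g\phi$, where $\phi\sim\mathcal N(\vartheta,1)$, and exact second derivatives. Then $w^*=\sigma_g\vartheta/\mu_g$. Apply Lemma 8 with $ET$ measurements and $\mathcal M=\sigma_g/\mu_g$. The condition $|w^*|\le D_w$ holds for large $ET$. ∎

### C. Proof of Theorem 3

*(i)* In this part, $C$ may also depend on $d_v$, $N$ and the bound on $\Phi^*$. Lemmas 3(a) and 4 do not use Assumption 4.

We first estimate $\Phi(v)$. Run $\mathrm{Distill}(v)$ with $m=b$, form $\hat z_i$ as in (3), and set $\hat\Phi=\frac1{Nb}\sum_{i,k}\ell_i(\hat z_i;\xi^2_{ik})$.

Let $\tilde z_i^*$ be the exact look-ahead point of $z^*(v)$, and let $D_i=\|\hat z_i-\tilde z_i^*\|$. Then $D_i\le\|\epsilon_i\|+2e(z)$, so $\mathbb ED_i^2\le C/b$. Smoothness and nonnegativity give
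$$|\mathcal L_i(\hat z_i)-\mathcal L_i(\tilde z_i^*)|\le\|\nabla\mathcal L_i(\tilde z_i^*)\|D_i+\tfrac L2D_i^2,\qquad\frac1N\sum_i\|\nabla\mathcal L_i(\tilde z_i^*)\|^2\le2L\Phi(v).$$
Including the sampling noise of the loss values, we obtain
$$\mathbb E|\hat\Phi-\Phi(v)|\le\nu:=C\sqrt{(1+\delta(v))/b}.$$
Take the median of five independent copies. By Markov's inequality, its error exceeds $x$ with probability at most $10(\nu/x)^3$. Its mean squared error is therefore at most $\nu^2+\int_\nu^\infty20\nu^3x^{-2}\,dx=21\nu^2$.

Use these medians in coordinatewise forward differences with increment $h=b^{-1/4}$. At each shifted point, smoothness bounds $\delta$ by $2\delta(v)+\beta h^2$. The error $\iota$ of the resulting estimate of $\nabla\Phi(v)$ thus satisfies
$$\mathbb E\|\iota\|^2\le Ch^2+\frac{C(1+\delta(v))}{bh^2}\le\frac{C(1+\delta(v))}{\sqrt b}.$$

Run $M$ gradient steps of size $1/\beta$, and let $V=\max_{t<M}\mathbb E\|\iota_t\|^2$, which is finite by induction. Lemma 4 gives $V\le C(1+\delta_0+V)/\sqrt b$. Once $b$ exceeds a constant, this yields $V\le C/\sqrt b+\mu\delta_0/16$, and hence $\delta_M\le\delta_0/16+C/\sqrt b$.

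Repeat in epochs, doubling $b$ and ending each epoch with a distillation. By the Chernoff bound, $Cb$ rounds suffice for an epoch except with probability $1/16$. On failure, keep the old messenger. Then $\Delta_{l+1}\le\Delta_l/8+C2^{-l/2}$, so $\Delta_l\le C2^{-l/2}$. The backbone error is at most $C2^{-l}$, and the first $l$ epochs take $O(2^l)$ rounds. Hence $J_T=O(T^{-1/2})$.

*(ii)* Let $v$ be scalar, $v^{(0)}=0$, $g=\frac{\mu_g}2w^2$ and $n=SKT$. Fix a smooth function $\psi$, supported in $[-1,1]$, that equals $x^2/2$ near $x=0$. For $\rho\le1/4$, put $\psi_\rho(v)=\rho^3\psi(v/\rho)$. Define
$$\ell_1(z;\phi)=\frac{(v-1)^2}{4\eta}+\phi\,\psi_\rho(v),\qquad\ell_i(z)=\frac1{4\eta}\Big(v+\frac1{N-1}\Big)^2\quad(i\ge2),$$
where $\phi\sim\mathcal N(\vartheta,n)$ and $\vartheta=\pm\vartheta_0$. Direct substitution gives, up to an additive constant,
$$\Phi(v)=\frac{v^2}{16\eta}+\frac1N\Big[\frac\vartheta4(1-v)\psi_\rho'(v)+\frac{\eta\vartheta^2}4\psi_\rho'(v)^2+\vartheta\,\psi_\rho\Big(\frac{1+v}2-\eta\vartheta\psi_\rho'(v)\Big)\Big].$$
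The first three derivatives of $\psi_\rho$ are bounded uniformly in $\rho$ and vanish outside $[-\rho,\rho]$. So the bracket has second derivative $O(\vartheta_0)$, uniformly in $v$ and $\rho$. Fix $\vartheta_0\in(0,1/2]$ small enough that $\Phi''\in[\mu,\beta]$.

The variances of the gradient and of the loss are $O(n\rho^4)$. They are at most $\sigma^2$ when $\rho$ is a sufficiently small constant times $n^{-1/4}$. For large $n$, each $\mathcal L_i$ is then nonnegative and $L$-smooth. Moreover $\Phi'(0)=\vartheta\rho/(4N)$, so the initial gap is at most $\Delta$.

A method sees at most $n$ samples $\phi$. Their joint laws under the two signs have Kullback–Leibler divergence $2\vartheta_0^2\le1/2$, hence total variation distance at most $1/2$. For one of the signs, therefore, $\vartheta v^{(T)}\ge0$ with probability at least $1/4$. On this event, convexity and smoothness give
$$\Phi(v^{(T)})-\Phi^*\ge\Phi(0)-\Phi^*\ge\frac{\Phi'(0)^2}{2\beta}=\Omega(n^{-1/2}).\qquad∎$$

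### D. Discussion of the Results

*Effect of the cloud budget.* Suppose $E$ exceeds a sufficiently large problem-dependent multiple of $SK$. Then the first term of (5) dominates for large $T$, and Theorems 1 and 2 agree up to an absolute constant.

*Communication.* PROBE spends local computation on estimation and takes no local descent steps. Over $T\ge2$ rounds it broadcasts $O((\beta/\mu)\log T)$ distinct models. Under (ML), each client uploads that many messenger-sized vectors, plus one scalar per six passes.

*Comparison of assumptions.* We do not use the uniform heterogeneity and gradient bounds in Assumptions 4 and 6 of [1]. Read globally, those two assumptions bound $\|\nabla\Phi\|$, so the PL inequality bounds $\Phi-\Phi^*$. However, an ascent step of size $1/\beta$ multiplies $\Phi-\Phi^*$ by at least $1+\mu/\beta$. Together these facts would force $\Phi$ to be constant. For this reason, Assumption 4(b) restricts client gradients only at minimizers.
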